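# On the error bound for approximate cross-validation of SVM: a counterexample and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-validation (CV) of the support vector machine (SVM) can be approximated by smoothing the hinge loss and expanding the smoothed solution in a Taylor series. The main theorem of Liu and Liao (Information Sciences 378, 2017) asserts that this changes the CV error by at most $\delta/2+1/(\lambda(r+1)(t-1))$. Here $\delta$ is the smoothing width, $\lambda$ the regularization parameter, $r$ the Taylor order and $t$ the number of folds. In this paper, we show that the theorem is false, so it has no proof at full strength, simple or otherwise. We first prove in a few lines that it holds, with zero discrepancy, when $2\lambda(1-\delta)>1$. Then, we refute it for every $\lambda\le 1/2$ and $0<\delta<1$. Finally, we prove a corrected bound for all $\lambda$, and deduce that the worst-case discrepancy tends to $\max(0,1-2\lambda)$ as $\delta\to0$ and $t\to\infty$, uniformly in $r$.

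*Keywords:* Cross-validation; Support vector machine; Influence function; Granularity selection; Counterexample

## 1. Introduction

Tuning an SVM by $t$-fold CV costs $t$ training runs for each candidate model. Approximations based on the Bouligand influence function (BIF) [3,5] need a single run, but they call for a differentiable loss. Liu and Liao [6] therefore replaced the hinge loss by a Huber-type loss, a smoothing used earlier by Chapelle [2]. Their main result [6, Theorem 2] states that the resulting estimate $\mathrm{BIFCV}_r^t$ satisfies

$$\Delta:=\left|t\text{-CV}-\mathrm{BIFCV}_r^t\right|\le\frac{\delta}{2}+\frac{1}{\lambda(r+1)(t-1)}.\tag{1}$$

They use (1) to choose the number of folds, which they call granularity selection. Their proof treats the 0–1 loss as 1-Lipschitz, and infers that two classifiers make similar decisions because their objective values are close. It also applies Taylor's theorem along a path on which the set of support vectors may change. We show that the statement itself fails.

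Guarantees for approximate CV under smoothness assumptions are given by Giordano et al. [4] and Wilson et al. [9]. The latter also construct examples in which their rates fail for the Lasso penalty and a smoothed version of it. These are the closest negative results that we know, and we are not aware of an earlier refutation of (1).

Our positive results use three known ideas. A strongly regularized SVM is a kernel mean classifier, as shown by van Rooyen et al. [8]. Strong convexity makes minimizers stable [1,9]. A ball containing the retrained classifier certifies held-out predictions, as in Okumura et al. [7]. To these we add the counterexamples, an estimate of the Taylor polynomial that is uniform in $r$ and $\delta$, and the limiting worst-case discrepancy.

Section 2 fixes the notation. Section 3 proves (1) for large $\lambda$ and refutes it for small $\lambda$. Section 4 gives the corrected bounds and a selection rule. Section 5 contains examples that can be checked by hand, and Section 6 concludes. The theorems are proved in the Appendix, without using any result of [6].

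## 2. Preliminaries and notations

We keep the setting of [6]. Let $S=\{(\mathbf x_j,y_j)\}_{j=1}^n$ with $y_j\in\{-1,+1\}$. Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. We represent the $j$th example by $v_j=y_jK(\mathbf x_j,\cdot)$. Then $\|v_j\|\le1$, and the *margin* of $h\in\mathcal H_K$ at this example is $y_jh(\mathbf x_j)=\langle h,v_j\rangle$.

Throughout, $\lambda>0$, $0<\delta<1$, $t\ge2$ and $r\ge1$. The sample is divided into folds $S_1,\dots,S_t$ of equal size, and $T_i=S\setminus S_i$. We write $x_+=\max(0,x)$. The hinge loss is $\ell(u)=(1-u)_+$, and the Huber loss is

$$\ell_\delta(u)=\begin{cases}(1+\delta-u)^2/(4\delta)&\text{if }|1-u|\le\delta,\\ \ell(u)&\text{otherwise.}\end{cases}$$

For $|1-u|\le\delta$ their difference is $(\delta-|1-u|)^2/(4\delta)$, so $0\le\ell_\delta-\ell\le\delta/4$. We take $\ell_\delta''=1/(2\delta)$ on this interval and $\ell_\delta''=0$ elsewhere.

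For $T\subseteq S$, put

$$R_T(h)=\frac1{|T|}\sum_{j\in T}\ell(\langle h,v_j\rangle)+\lambda\|h\|^2,$$

and define $R_T^\delta$ in the same way with $\ell_\delta$. Their minimizers are $f_T^{\rm svm}$ and $f_T^\delta$, and we abbreviate $f=f_S^\delta$. For either loss, $h$ is the minimizer if and only if

$$2\lambda h=\frac1{|T|}\sum_{j\in T}\alpha_jv_j,\tag{2}$$

where $-\alpha_j$ is a subgradient of the loss at $\langle h,v_j\rangle$. In particular, $0\le\alpha_j\le1$.

Suppose that $F_1,F_2$ are each a convex function plus $\lambda\|\cdot\|^2$, with minimizers $h_1,h_2$. Adding $F_1(h_2)\ge F_1(h_1)+\lambda\|h_1-h_2\|^2$ to its counterpart for $F_2$ gives the standard comparison (see [9, Lemma 1])

$$2\lambda\|h_1-h_2\|^2\le(F_2-F_1)(h_1)-(F_2-F_1)(h_2).\tag{3}$$

## 3. Approximate cross-validation of SVM with Huber loss

This section recalls the approximation and then examines (1) on either side of $\lambda=1/2$.

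### 3.1. The approximation

Write $(v\otimes v)h=\langle h,v\rangle v$, and set

$$g_i=\nabla R^\delta_{S_i}(f),\qquad H_T=2\lambda\,\mathrm{Id}+\frac1{|T|}\sum_{j\in T}\ell_\delta''(\langle f,v_j\rangle)\,v_j\otimes v_j,\qquad H=H_S.$$

The BIFs and the approximate classifier for the $i$th fold are

$$B_1^i=-H^{-1}g_i,\qquad B_{s+1}^i=(s+1)H^{-1}(H-H_{S_i})B_s^i,\tag{4}$$

$$\tilde f_i=f+\sum_{s=1}^r\left(\frac{-1}{t-1}\right)^s\frac{B_s^i}{s!}.\tag{5}$$

With $I(c)=1$ for $c<0$ and $I(c)=0$ otherwise, the two errors in (1) are

$$t\text{-CV}=\frac1n\sum_{i=1}^t\sum_{j\in S_i}I(\langle f^{\rm svm}_{T_i},v_j\rangle),\qquad \mathrm{BIFCV}_r^t=\frac1n\sum_{i=1}^t\sum_{j\in S_i}I(\langle\tilde f_i,v_j\rangle).$$

**Remark 1.** The BIFs are the derivatives at $\varepsilon=0$ of the minimizer $f_\varepsilon$ of $(1-\varepsilon)R_S^\delta+\varepsilon R_{S_i}^\delta$. If no margin of $f$ equals $1\pm\delta$, stationarity gives $(H+\varepsilon(H_{S_i}-H))(f_\varepsilon-f)=-\varepsilon g_i$ for small $\varepsilon$, and (4) follows.

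Evaluating (4) at the sample points gives the matrix formulas of [6], with one exception. Their recursion prints the coefficient $1/n$ where differentiation gives $1/(2\delta n)$. Under both versions, all BIFs of a fold vanish if $g_i=0$, and those of order at least two vanish if no margin of $f$ lies in $[1-\delta,1+\delta]$. Theorems 1 and 2 and all our examples hold for both versions. Theorems 3 and 4 concern (4).

### 3.2. Validity and failure of the bound

Under strong regularization, (1) holds because its left side vanishes.

**Theorem 1.** *If $2\lambda(1-\delta)>1$, then $\tilde f_i=f^{\rm svm}_{T_i}$ for every sample and all $i,t,r$. Hence $\Delta=0$.*

Below this threshold, two distinct labeled points produce a discrepancy that no choice of $t$ and $r$ removes.

**Theorem 2.** *Let $p$ be rational with $0<p<1-2\lambda(1-\delta)$. There is a distribution $P$ on two labeled points of the unit disc, with masses $1-p$ and $p$, such that the following hold for the linear kernel and all $t,r$.*

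*(a) If every fold has empirical distribution $P$, then $\Delta=p$.*

*(b) If $S$ is drawn i.i.d. from $P$ and divided at random into $t$ equal folds, then $\Delta\to p$ in probability as $n\to\infty$.*

If $2\lambda(1-\delta)<1-\delta/2$, we may take $p>\delta/2$. Then (1) fails whenever $(r+1)(t-1)>1/(\lambda(p-\delta/2))$. This covers every $\lambda\le1/2$. Part (b) shows that (1) also fails when read in expectation or with high probability. Together, the two theorems give the following.

**Corollary 1.** *Fix $\lambda$. Inequality (1) holds for all kernels, samples, $t$ and $r$, for every sufficiently small $\delta$, if and only if $\lambda>1/2$.*

**Remark 2.** The experiments in [6] use $\lambda\in\{2^{-3},\dots,2^{11}\}$. For $\delta<1/2$, the approximation is exact at the twelve values $\lambda\ge1$, and (1) has counterexamples at the other three. For a fixed $\delta$, we leave (1) undecided only when $1-\delta/2\le2\lambda(1-\delta)\le1$. At $\delta=0.01$, this range lies inside $0.5025<\lambda<0.5051$.

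## 4. Granularity selection

We now give a replacement for (1) that holds for every $\lambda$, and use it to choose $t$. Put

$$\rho=\sqrt{\frac{\delta}{8\lambda}}+\frac1{\lambda(t-1)}.$$

**Theorem 3.** *For every sample and all $i,t,r$, any two of $f$, $\tilde f_i$ and $f^{\rm svm}_{T_i}$ are at distance at most $\rho$ in $\mathcal H_K$. Consequently,*

$$\Delta\le\frac1n\sum_{i=1}^t\#\{j\in S_i:|\tilde f_i(\mathbf x_j)|\le\rho\}.\tag{6}$$

*If $I$ is replaced in both errors by an $L$-Lipschitz function, then $\Delta\le L\rho$.*

The right side of (6) uses only values already computed for $\mathrm{BIFCV}_r^t$. Example 3 below shows that the second term of $\rho$ is optimal up to the factor $t/(t-1)$, for every $r$. The next theorem describes what can be guaranteed without looking at the data.

**Theorem 4.** *Let $D(\lambda,\delta,t,r)$ be the supremum of $\Delta$ over all kernels with $K(\mathbf x,\mathbf x)\le1$, all samples and all divisions into $t$ equal folds. Then*

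$$\big(1-2\lambda(1-\delta)\big)_+\le D(\lambda,\delta,t,r)\le(1-2\lambda)_++3(\delta+\rho).$$

*In particular, $D\to(1-2\lambda)_+$ as $\delta\to0$ and $t\to\infty$, uniformly in $r$.*

Thus, for $\lambda<1/2$, no choice of $t$ and $r$ guarantees a discrepancy below $1-2\lambda$ on all samples. A tolerance on the decision values can still be guaranteed. Given $\gamma>\sqrt{\delta/(8\lambda)}$, take $r=1$ and a number of folds satisfying

$$t\ge1+\frac1{\lambda\big(\gamma-\sqrt{\delta/(8\lambda)}\big)},$$

if the sample size permits. Every approximate held-out decision value is then within $\gamma$ of the true one, and (6) certifies the classification error afterwards.

## 5. Numerical examples

The following examples are verified by substitution in (2). Vectors are written in orthonormal coordinates, and

$$\mu_T=\frac1{2\lambda|T|}\sum_{j\in T}v_j.$$

We use one fact proved in Appendix A: if all margins of $\mu_S$ are below $1-\delta$, then $\tilde f_i=\mu_{T_i}$ for all $i$ and $r$.

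### 5.1. Effect of smoothing

**Example 1.** Take a Gaussian kernel, $\lambda=1/8$ and $\delta=0.01$. Choose two oppositely labeled points with kernel value $0.736$. They are represented by $v=(1,0)$ and $w=(-0.736,b)$, where $b^2=0.458304$. Let every fold contain three copies of $v$ and two of $w$. Then $g_i=0$ and $\tilde f_i=f$.

Both minimizers have the form $(u,1.6b)$, with coefficient $1$ for $w$ in (2). The coefficient $\alpha$ of $v$ satisfies $u/4=0.6\alpha-0.2944$, and the margin at $w$ is $0.7332864-0.736u$.

| Loss | $u$ | $\alpha$ | Margin at $w$ | Error |
|---|---|---|---|---|
| Hinge | $1$ | $0.5444/0.6$ | $-0.0027\ldots$ | $t\text{-CV}=0.4$ |
| Huber | $30.0056/30.25$ | $50(1.01-u)$ | $0.0032\ldots$ | $\mathrm{BIFCV}_r^t=0$ |

Hence $\Delta=0.4$ for all $t$ and $r$. For $t=10$ and $r=3$, the right side of (1) is less than $0.23$.

### 5.2. Effect of the Taylor order

**Example 2.** Take the linear kernel, $\lambda=1/8$ and any $\delta\le1/2$. Let

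$$v=(1,0),\qquad w=(-0.3,0.4),\qquad S_1=\{w,w\},\qquad S_2=\{v,w\}.$$

The margins of $\mu_S=(0.1,1.2)$ are $0.1$ and $0.45$. So $\tilde f_1=(1.4,0.8)$ and $\tilde f_2=4w$ for every $r$. By (2),

$$f_{T_1}^{\rm svm}=2(0.8v+w)=(1,0.8),\qquad f_{T_2}^{\rm svm}=4w.$$

On $S_1$, the true margins are $0.02$ and the approximate margins are $-0.1$. On $S_2$, both methods misclassify only $v$. Therefore $t\text{-CV}=1/4$ and $\mathrm{BIFCV}_r^t=3/4$.

For $\delta=0.01$, this violates (1) once $r\ge16$. It also disproves the convergence as $\delta\to0$ and $r\to\infty$ asserted in [6, Remark 1]. If $I$ is replaced by the hinge loss, the discrepancy is $0.06$ for all $r$. So a 1-Lipschitz validation loss does not restore (1).

**Example 3.** In dimension one, let $n=t\ge3$, $v_1=\dots=v_{t-1}=1$, $v_t=-1$ and $S_i=\{v_i\}$. Take $(t-2)/t<2\lambda<1$ and $\delta<1-(t-2)/(2\lambda t)$. Then $0<\mu_S<1-\delta$, so $\tilde f_t=1/(2\lambda)$, whereas $f^{\rm svm}_{T_t}=1$.

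As $2\lambda\downarrow(t-2)/t$, we have $\delta\to0$, and both $|\tilde f_t-f^{\rm svm}_{T_t}|$ and $1/(\lambda t)$ tend to $2/(t-2)$. Hence the second term of $\rho$ in the distance bound cannot be replaced by $c/(\lambda t)$ with $c<1$, for any $r$.

## 6. Conclusion

The bound of [6] cannot be proved as stated. It holds with zero discrepancy when $2\lambda(1-\delta)>1$, and it fails for every $\lambda\le1/2$. Smoothing and Taylor expansion can each cause the failure. For all $\lambda$, the approximation is accurate to within $\rho$ in its decision values, which gives a computable bound on the discrepancy of the CV errors. These results concern the guarantee and do not contradict the empirical accuracy reported in [6].

## Appendix

The four theorems are proved in order. All vectors lie in the span of $v_1,\dots,v_n$, so we may work in finite dimension.

### Appendix A: Proof of Theorem 1

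**Proof.** Suppose that all margins of $f$ on $S$, or all margins of $\mu_S$ on $S$, are below $1-\delta$. In either case, (2) with all $\alpha_j=1$ gives $f=\mu_S$. Then $H=H_{S_i}=2\lambda\,\mathrm{Id}$, so $B_1^i=\mu_{S_i}-\mu_S$ and the higher BIFs vanish. Hence

$$\tilde f_i=\frac{t\mu_S-\mu_{S_i}}{t-1}=\mu_{T_i}.\tag{7}$$

Similarly, (2) gives

$$f_T^{\rm svm}=\mu_T\quad\text{whenever }\|\mu_T\|\le1.\tag{8}$$

If $2\lambda(1-\delta)>1$, then $\|\mu_T\|\le1/(2\lambda)<1-\delta$ for every $T$, so both (7) and (8) apply. □

### Appendix B: Proof of Theorem 2

**Proof.** We arrange that the two minimizers differ in their first coordinate, and place a point between their decision boundaries. Put $q=1-p$, so that $q>2\lambda(1-\delta)$. Choose $a>0$ small enough that

$$q-pa>2\lambda(1-\delta),\qquad 2\lambda+pa\ne q/2,\qquad a^2+4\lambda a/p\le1,\qquad a\delta<1-\delta.$$

Let $u_0$ and $u_\delta$ minimize, respectively,

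$$\varphi_0(u)=q\ell(u)+pau+\lambda u^2,\qquad\varphi_\delta(u)=q\ell_\delta(u)+pau+\lambda u^2.$$

Then $u_0=\min\{1,(q-pa)/(2\lambda)\}\in(1-\delta,1]$. Since $\varphi_\delta'(1-\delta)<0<\varphi_\delta'(1+\delta)$, we have $|u_\delta-1|<\delta$. Moreover,

$$\varphi_\delta'(u_0)=\begin{cases}q(u_0-1+\delta)/(2\delta)&\text{if }u_0<1,\\ 2\lambda+pa-q/2&\text{if }u_0=1\end{cases}$$

is nonzero, so $u_0\ne u_\delta$.

Set $\bar u=(u_0+u_\delta)/2\in(0,2)$ and $b=\sqrt{2\lambda a\bar u/p}$, so that $a^2+b^2\le1$. Let $P$ give mass $q$ to the point $(1,0)$ with label $+1$, and mass $p$ to $(a,-b)$ with label $-1$. These examples are represented by $v=(1,0)$ and $w=(-a,b)$.

For $*\in\{0,\delta\}$, put $h_*=(u_*,pb/(2\lambda))$. Its margins are

$$\langle h_*,v\rangle=u_*>0,\qquad\langle h_*,w\rangle=a(\bar u-u_*).\tag{9}$$

The second margin has absolute value less than $a\delta<1-\delta$, so the coefficient of $w$ in (2) is $1$ for both losses. For a training set with empirical distribution $P$, condition (2) therefore reads $2\lambda h_*=q\alpha v+pw$. Its first coordinate is the optimality condition for $u_*$, and its second holds by definition. Thus $h_0$ is the hinge minimizer and $h_\delta$ is the Huber minimizer.

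By (9), both classify $v$ correctly, while their margins at $w$ are nonzero and of opposite signs.

(a) Here $R^\delta_{S_i}=R^\delta_S$, so $g_i=0$ and $\tilde f_i=f=h_\delta$. Also $f^{\rm svm}_{T_i}=h_0$. One of the two errors is $p$ and the other is $0$.

(b) The proportion of $w$ in each fold tends to $p$ in probability. Changing this proportion in a training set by $\varepsilon$ changes either objective by a $2|\varepsilon|$-Lipschitz function. By (3), the minimizer moves by at most $|\varepsilon|/\lambda$. Hence $f\to h_\delta$ and $f_{T_i}^{\rm svm}\to h_0$ in probability.

The same Lipschitz bound gives $g_i=\nabla(R^\delta_{S_i}-R^\delta_S)(f)\to0$. Since $\|H^{-1}\|\le1/(2\lambda)$ and $\|H_T-2\lambda\,\mathrm{Id}\|\le1/(2\delta)$, each $B_s^i$ tends to $0$ under either version of the recursion. Thus $\tilde f_i\to h_\delta$. The margins in (9) are nonzero, so with probability tending to one, $\Delta$ equals the proportion of $w$ in $S$. This proportion tends to $p$. □

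### Appendix C: Proof of Theorem 3

**Proof.** Fix $i$, and write $T=T_i$ and $d=g_i/(t-1)$. We express both $f_T^\delta-f$ and $\tilde f_i-f$ as a positive semidefinite operator applied to $d$.

Since $tR_S^\delta=R_{S_i}^\delta+(t-1)R_T^\delta$ and $\nabla R_S^\delta(f)=0$, we have $\nabla R_T^\delta(f)=-d$. Hence $td=\nabla(R_{S_i}^\delta-R_T^\delta)(f)$. The right side is a difference of two averages of vectors of norm at most $1$, so $\|d\|\le2/t$. Put $c=t/(2\lambda(t-1))$.

*The retrained solution.* Since $\ell_\delta'$ is nondecreasing, there are numbers $c_j\ge0$ with

$$\ell_\delta'(\langle f_T^\delta,v_j\rangle)-\ell_\delta'(\langle f,v_j\rangle)=c_j\langle f_T^\delta-f,v_j\rangle.$$

Let $G=2\lambda\,\mathrm{Id}+|T|^{-1}\sum_{j\in T}c_j\,v_j\otimes v_j$. Subtracting the gradients of $R_T^\delta$ at $f_T^\delta$ and at $f$ gives

$$f_T^\delta-f=G^{-1}d,\qquad 0\preceq G^{-1}\preceq c\,\mathrm{Id}.$$

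*The Taylor polynomial.* Let $N=H^{-1/2}(H_{S_i}-H)H^{-1/2}/(t-1)$. By (4) and (5),

$$\tilde f_i-f=Ad,\qquad A=H^{-1/2}\Big(\sum_{s=0}^{r-1}N^s\Big)H^{-1/2}.$$

Since $tH=H_{S_i}+(t-1)H_T$, we have

$$\mathrm{Id}-N=H^{-1/2}H_TH^{-1/2}\succ0,\qquad \mathrm{Id}+(t-1)N=H^{-1/2}H_{S_i}H^{-1/2}\succ0.$$

Every eigenvalue $x$ of $N$ thus lies in $(-1/(t-1),1)$. So does $x^r$, and therefore

$$0\le\sum_{s=0}^{r-1}x^s=\frac{1-x^r}{1-x}\le\frac{t}{t-1}\cdot\frac1{1-x}.$$

It follows that $0\preceq A\preceq\frac{t}{t-1}H_T^{-1}\preceq c\,\mathrm{Id}$.

*Combining the bounds.* The self-adjoint operators $A$, $G^{-1}$ and $A-G^{-1}$ all have norm at most $c$. Hence any two of $f$, $\tilde f_i$ and $f_T^\delta$ are within $2c/t=1/(\lambda(t-1))$ of each other. Since $0\le R_T^\delta-R_T\le\delta/4$, inequality (3) gives $\|f_T^\delta-f_T^{\rm svm}\|\le\sqrt{\delta/(8\lambda)}$. The triangle inequality proves the first assertion.

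The margins of $\tilde f_i$ and $f_T^{\rm svm}$ therefore differ by at most $\rho$ at every example. This gives the bound for Lipschitz losses. If exactly one of the two margins is negative, both have absolute value at most $\rho$. This gives (6). □

### Appendix D: Proof of Theorem 4

**Proof.** The lower bound is trivial if $2\lambda(1-\delta)\ge1$. Otherwise, let $p$ increase to $1-2\lambda(1-\delta)$ in Theorem 2(a).

For the upper bound, put $\eta=\delta+\rho$. Since $\Delta\le1$, we may assume $\eta<1/3$.

Suppose first that $\|f\|<1-\eta$. Then (7) gives $\tilde f_i=\mu_{T_i}$, and Theorem 3 gives $\|\mu_{T_i}\|\le\|f\|+\rho<1$. By (8), $\Delta=0$.

Suppose now that $\|f\|\ge1-\eta$. Let $\beta$ be the fraction of examples with $\langle f,v_j\rangle>\rho$. By Theorem 3, both methods classify these examples correctly, so $\Delta\le1-\beta$. Taking the inner product of (2) with $f$ gives

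$$2\lambda\|f\|^2=\frac1n\sum_{j=1}^n\alpha_j\langle f,v_j\rangle\le\beta\|f\|+\rho.$$

Since $\|f\|\ge1-\eta>1/2$,

$$\beta\ge2\lambda(1-\eta)-2\eta\ge\min(1,2\lambda)-3\eta.$$

Hence $\Delta\le(1-2\lambda)_++3\eta$. □
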